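# The β-Catastrophe of Reflect-Reflect-Relax: A Sharp Threshold for a Cube and Two Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct finite feasibility problems on which the Reflect-Reflect-Relax (RRR) algorithm passes from logarithmic to exponential iteration counts at any prescribed relaxation parameter $\beta_c\in(0,1)$. One set is $\{0,1\}^n$. The other consists of the origin and a slightly randomized point near the diagonal. From a centered Gaussian start of variance $\log n$ per coordinate, and with probability tending to one, RRR needs $(\sqrt2+o(1))\beta^{-1}\log n$ iterations for each fixed $\beta<\beta_c$. For each fixed $\beta\in(\beta_c,1]$ it needs $\exp(n\Gamma(\beta)+o(n))$ iterations. The exponent $\Gamma$ is explicit, positive, and strictly increasing up to the Douglas–Rachford value $\beta=1$.

With $O(\log n)$ additional coordinates, the cell transition digraph acquires a giant strongly connected component at a second prescribed value $\beta_g$. The choice $\beta_g=\beta_c$ realizes the $\beta$-catastrophe conjectured by Krishan Lal, with hardness understood as exponential running time of Douglas–Rachford. Other choices show that a giant component is neither necessary nor sufficient for the slowdown.

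**2020 Mathematics Subject Classification:** Primary 37N40; Secondary 65K10, 90C27, 60F10.

**Keywords:** Reflect-Reflect-Relax, Douglas–Rachford, under-relaxation, exponential lower bound, torus rotation, large deviations

## 1 Introduction

The Reflect-Reflect-Relax (RRR) algorithm searches for a common point of two closed sets $A,B$ by iterating
$$z^{k+1}=z^k+\beta\,v(z^k),\qquad v(z):=P_B(2P_Az-z)-P_Az .$$
The value $\beta=1$ gives the Douglas–Rachford method. For two subspaces this value has the best linear rate [2]. On combinatorial problems, Elser observed that smaller values can do much better, and that the rescaled solution time $\beta k$ levels off as $\beta$ decreases [7, 8].

Krishan Lal [10] studied the small-step flow behind this plateau under local assumptions. For the deterioration as $\beta\uparrow1$, that paper proposes a graph model. When $A$ and $B$ are finite, $v$ is constant on finitely many cells, and one RRR step defines a digraph on these cells. Conjecture 4.15 of [10] predicts that for certain hard families:

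- a giant strongly connected component appears at some $\beta_c\in(0,1)$;
- above $\beta_c$, typical orbits wander in this component for a long time before they reach a solution;
- solution times consequently grow rapidly as $\beta\uparrow1$.

Earlier rigorous work on discrete sets concerns mainly convergence and cycling at $\beta=1$. It includes local convergence for finite unions of convex sets [4] and global results when one set is a half-space [1]. Closest to our mechanism is the analysis of a hyperplane and a doubleton by Bauschke, Dao and Lindstrom [3], where cycling depends on the rationality of a ratio of distances. We know of no earlier proof of a sharp transition from polynomial to exponential running time at a relaxation parameter in $(0,1)$.

We prove such a transition for
$$B=\{0,1\}^n,\qquad A=\{0,p\},\qquad p\approx(\alpha,\dots,\alpha).$$
While the infeasible point $p$ is the nearest point of $A$, the iterates settle into a box of side $\beta$, on which RRR acts as a torus rotation. The solution cell meets this box in a half-space. As $\beta$ increases, the center of the box leaves the half-space, and the rotation must then find a region of exponentially small relative volume.

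**Contributions and scope.** Throughout, $\beta\in(0,1]$ is fixed, $n\to\infty$, and arithmetic is exact. Random starts are centered Gaussians whose variance grows slowly with $n$ (Assumption 2.3). Statements about them hold with probability tending to one over the start and over $p$.

(i) **A sharp threshold with an exact exponent.** For any $\beta_c\in(0,1)$ and a suitable $\alpha$, the rescaled solution time from a random start is asymptotically independent of $\beta$ on $(0,\beta_c)$. On $(\beta_c,1]$ it is exponential in $n$, with an explicit rate (Theorems 3.2 and 3.3, Corollary 3.4).

(ii) **Termination from every start.** The slowdown in (i) is not caused by cycles. For large $n$ and almost every $p$, all orbits terminate. For $\beta<\beta_c$, with high probability over $p$, all of them do so within $O(n+\|z^0\|_\infty)$ steps (Theorem 3.1).

(iii) **An exponentially sharp optimal relaxation.** With four points in $A$, any prescribed $\beta_*\in(0,1)$ can be exponentially faster from a random start than every other fixed value in $(0,1]$ (Corollary 3.7).

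(iv) **The conjectured graph transition and its limits.** Auxiliary coordinates place the appearance of a giant component at any $\beta_g\in(0,1)$, without changing (i) or (ii). For $\beta_g=\beta_c$ all three predicted phenomena occur. For $\beta_g\ne\beta_c$ the digraph mispredicts the running time between the two thresholds (Theorem 4.1, Corollaries 4.2 and 4.3).

The instances are hard for Douglas–Rachford, but they are easy to solve by inspection. We make no claim about the application problems tested in [7, 8, 10].

## 2 Preliminaries

### 2.1 Solution time

For a start $z^0$, the iteration count is
$$K:=\inf\{k\ge0:\ v(z^k)=0\}\in\{0,1,\dots,\infty\}.$$
If $K<\infty$, then $P_Az^K\in A\cap B$ and the orbit is constant from time $K$ on. In our instances the gap $\|v\|$ is either $0$ or at least $1$ once $n$ is large. Hence $\beta K$ is the hitting time $t^*_\delta$ of [10] for every tolerance $\delta<1$.

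We write $s_+=\max\{s,0\}$, and $\operatorname{frac}(s)\in[0,1)$ for the fractional part. The abbreviation *w.h.p.* means with probability tending to one as $n\to\infty$.

### 2.2 The instances

Fix $\alpha\in(0,\frac12)$ and $\tau\in(0,1)$. Let $\omega_1,\dots,\omega_n$ be independent and uniform on $[0,1]$, and put
$$p_i:=\alpha+\omega_i/n .$$
We take $n$ so large that $\alpha+1/n<\frac12$. For an integer $0\le m\le\lceil\log_2n\rceil$, define subsets of $\mathbb R^n\times\mathbb R^m$ by
$$
\begin{gathered}
B:=\{0,1\}^n\times\{\pm1\}^m,\qquad A:=A_0\cup A_1,\\
A_0:=\{0\}\times\{\pm1\}^m,\qquad A_1:=\{p\}\times\{\pm\tau\}^m .
\end{gathered}\tag{1}
$$
Then $A\cap B=A_0$, and both projections cost $O(n)$ operations. The basic case is $m=0$, where $A=\{0,p\}$. The $m$ auxiliary coordinates are needed only in Section 4.

Write $z=(x,y)$. The projection onto $A$ is decided by the sign of
$$
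\begin{aligned}
H(z)&:=\operatorname{dist}^2(z,A_0)-\operatorname{dist}^2(z,A_1)\\
&=2\langle p,x\rangle-\|p\|^2+(1-\tau)\sum_{l=1}^m\bigl(1+\tau-2|y_l|\bigr).
\end{aligned}\tag{2}
$$
Call the step from $z$ a *decoy step* if $H(z)>0$, and a *direct step* otherwise. With $s_i:=2p_i-\frac12$, the update of $x$ is
$$
x_i^+=\begin{cases}x_i+\beta\bigl(\mathbf 1\{x_i<s_i\}-p_i\bigr)&\text{(decoy)},\\[2pt] x_i+\beta\,\mathbf 1\{x_i<-\tfrac12\}&\text{(direct)}.\end{cases}\tag{3}
$$
Set $r=\tau$ in a decoy step and $r=1$ in a direct step. Then
$$
y_l^+=\begin{cases}y_l+\beta(1-r),&0\le y_l\le2r,\\ y_l-\beta(1+r),&y_l>2r,\end{cases}\tag{4}
$$
with the mirror rule for $y_l<0$. These formulas also fix how ties are broken. In particular,
$$v(z)=0\iff H(z)\le0,\quad x_i\ge-\tfrac12\ \ \forall i,\quad |y_l|\le2\ \ \forall l.\tag{5}$$

### 2.3 Reduction to a torus rotation

The decoy rule in (3) is a first-order sigma-delta recursion with constant input, and its reduction to a circle rotation is classical [9]. Here we use in addition that direct steps do not change $x$ modulo $\beta$.

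Let $j(k)$ be the number of decoy steps among the first $k$ steps. Put
$$c_i:=s_i-\beta p_i=(2-\beta)p_i-\tfrac12\in\bigl(-\tfrac12,\tfrac12\bigr).$$
For $j\ge0$, define the *phases*, their mean, and the corresponding point $\xi(j)$ by
$$
\begin{gathered}
u_i(j):=\operatorname{frac}\Bigl(\frac{x_i^0-c_i}{\beta}-jp_i\Bigr),\qquad \bar u(j):=\frac1n\sum_{i=1}^nu_i(j),\\
\xi_i(j):=c_i+\beta u_i(j).
\end{gathered}
$$
By (3),
$$x_i^k\in\xi_i(j(k))+\beta\mathbb Z .\tag{6}$$

**Lemma 2.1** (Pathwise bounds). For every start, every $i$ and every $k$, with $j=j(k)$:

(i) If $x_i^{k'}\ge c_i$ for some $k'\le k$, then $x_i^k\ge\xi_i(j)$.

(ii) $x_i^k\le\xi_i(j)+\bigl(x_i^0+\frac12-\alpha\beta j\bigr)_+$.

(iii) $x_i^k\ge\bigl(x_i^0-k\beta p_i\bigr)_+-\bigl(-x_i^0-k\beta(1-p_i)\bigr)_+-\frac12$.

(iv) $|y_l^k|\le\max\{|y_l^0|,2\}$ for all $l$.

(v) $\beta K\ge\max_i(-x_i^0)-\frac12$, and at most $\|z^0\|_\infty/\beta+1$ of the steps before time $K$ are direct.

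*Proof.* The coordinate $x_i$ decreases only in a decoy step from $x_i\ge s_i$, and it then lands in $[c_i,\infty)$. So $[c_i,\infty)$ and $[-\frac12,\infty)$ are forward invariant. Together with (6), this gives (i).

Whenever $x_i$ increases, it lands below $c_i+\beta$. So $(-\infty,c_i+\beta)$ is forward invariant as well. If $x_i^k<c_i+\beta$, then (6) gives $x_i^k\le\xi_i(j)$. Otherwise the coordinate has stayed in $[c_i+\beta,\infty)\subset(s_i,\infty)$ up to time $k$. In that case $x_i^k=x_i^0-j\beta p_i$, and (ii) follows from $\xi_i(j)>-\frac12$ and $p_i\ge\alpha$.

A coordinate loses at most $\beta p_i$ per step. It gains at least $\beta(1-p_i)$ per step while it is below $-\frac12$. Hence
$$x_i^k\ge x_i^0-k\beta p_i,\qquad x_i^k\ge\min\bigl\{-\tfrac12,\ x_i^0+k\beta(1-p_i)\bigr\}.$$
The first bound gives (iii) when its right side is positive, and the second gives (iii) otherwise.

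By (4), the interval $[-2,2]$ is forward invariant for $y_l$. Outside it, $|y_l|$ decreases by at least $\beta$ per step. This gives (iv).

No $x_i$ gains more than $\beta$ per step, so (5) gives the first part of (v). Suppose that the $d$th direct step is taken before time $K$. By (5), some $x_i<-\frac12$ or some $|y_l|>2$ at that moment. The absolute value of this coordinate has decreased at every earlier step, and by at least $\beta$ at each direct one. Thus $(d-1)\beta\le\|z^0\|_\infty$. ∎

The parameter that governs the solution time is
$$q=q(\beta):=\alpha+\frac{1-3\alpha}{2\beta}.\tag{7}$$
To see why, let $f(a,u):=a\bigl((\frac32-\beta)a-\frac12+\beta u\bigr)$. Then $p_i\xi_i-\frac12p_i^2=f(p_i,u_i)$ and $f(\alpha,u)=\alpha\beta(u-q)$. Since $|\partial_af|\le2$ on $[0,\frac12]\times[0,1]$,
$$\Bigl|\frac{2\langle p,\xi(j)\rangle-\|p\|^2}{2n}-\alpha\beta\bigl(\bar u(j)-q\bigr)\Bigr|\le\frac2n .\tag{8}$$

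**Lemma 2.2** (Stopping criterion). Let $R(j):=\frac1n\sum_i(x_i^0+\frac12-\alpha\beta j)_+$. If an integer $j\ge0$ satisfies
$$\alpha\beta\bigl(\bar u(j)-q\bigr)+R(j)+\frac{m+2}{n}\le0,\tag{9}$$
then $K\le j+\|z^0\|_\infty/\beta+1$. Moreover, $R(j)=0$ for all
$$j\ge j_0:=\bigl\lceil(\|z^0\|_\infty+1)/(\alpha\beta)\bigr\rceil .$$

*Proof.* The last term of (2) is at most $m$. By Lemma 2.1(ii) and (8), the left side of (9) is therefore an upper bound for $H(z^k)/(2n)$ whenever $j(k)=j$. So the orbit never takes a $(j+1)$st decoy step. Lemma 2.1(v) bounds the number of direct steps. The last assertion is immediate. ∎

### 2.4 Random starts and large deviations

**Assumption 2.3** (Gaussian start). The start $z^0\sim\mathcal N(0,\sigma^2\mathrm{Id})$ is independent of $p$, and $\sigma=\sigma_n$ satisfies
$$\sigma\ge\sqrt{\log n},\qquad \log\sigma=o(\log n).$$

The standard asymptotics of Gaussian maxima give, in probability,
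$$\frac{\max_i(-x_i^0)}{\sigma\sqrt{2\log n}}\to1,\qquad \frac{\|z^0\|_\infty}{\sigma\sqrt{2\log n}}\to1.\tag{10}$$

The second part of the next lemma is a torus version of two-point sampling [5].

**Lemma 2.4** (Uniform phases). Under Assumption 2.3, the law of $(p,u(0))$ is within total variation distance $o(1)$ of the law $\mathbb P_*$ under which $u(0)$ is uniform on $[0,1)^n$ and independent of $p$. Under $\mathbb P_*$, every $u(j)$ is uniform, and the vectors $u(n\ell)$, $\ell=0,1,2,\dots$, are pairwise independent.

*Proof.* The density of $\operatorname{frac}(x_i^0/\beta)$ is
$$1+2\sum_{h\ge1}e^{-2\pi^2h^2\sigma^2/\beta^2}\cos(2\pi hu)=1+O(n^{-2\pi^2}).$$
Given $p$, the phases $u_i(0)$ are independent shifts of these variables modulo $1$. Summing the $n$ total variation distances proves the first claim.

Modulo $1$ we have $u(j)=u(0)-jp$. Under $\mathbb P_*$ this vector is uniform and independent of $\omega$. For $\ell\ne\ell'$, the difference $u(n\ell')-u(n\ell)$ equals a constant minus $(\ell'-\ell)\omega$ modulo $1$. It is therefore uniform and independent of $u(n\ell)$. ∎

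Define the rate function
$$I(s):=\sup_{\lambda>0}\Bigl\{-\lambda s-\log\frac{1-e^{-\lambda}}{\lambda}\Bigr\}.$$
It equals $+\infty$ for $s\le0$ and $0$ for $s\ge\frac12$. On $(0,\frac12]$ it is finite, continuous and strictly decreasing, and it tends to $+\infty$ as $s\downarrow0$. Cramér's theorem [6, Section 2.2] states that the mean $\bar U_n$ of $n$ independent uniform variables on $[0,1]$ satisfies, for $s>0$,
$$\mathbb P(\bar U_n\le s)\le e^{-nI(s)},\qquad \mathbb P(\bar U_n\le s)=e^{-nI(s)+o(n)}.\tag{11}$$
The inequality $\sinh(w)/w\le e^{w^2/6}$ gives
$$I(s)\ge6\bigl(\tfrac12-s\bigr)^2\qquad\text{for } s\le\tfrac12.\tag{12}$$

## 3 Main Results

Unless stated otherwise, the sets are those of (1), the parameters $\alpha\in(0,\frac12)$ and $\beta\in(0,1]$ are fixed, and $q$ is given by (7).

### 3.1 Termination from every starting point

We first exclude permanent trapping when $q>0$. For $\alpha\le\frac13$, this covers every $\beta\in(0,1]$.

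**Theorem 3.1** (Global termination).

(i) If $q>0$ and $n$ is large, then for almost every $p$ we have $K<\infty$ for every $z^0$.

(ii) If $q>\frac12$, there is a constant $C=C(\alpha,\beta)$ such that, w.h.p. over $p$,
$$K\le C\bigl(n+\|z^0\|_\infty\bigr)\qquad\text{for every }z^0 .$$

*Proof.* (i) Almost surely, $1,p_1,\dots,p_n$ are rationally independent. By Kronecker's theorem, the sequence $(u(j))_{j\ge j_0}$ is then dense in $[0,1)^n$ for every start. So some $j\ge j_0$ has $\bar u(j)<q/2$. This $j$ satisfies (9) once $(m+2)/n\le\alpha\beta q/2$.

(ii) Put $\eta:=(q-\frac12)/3$ and
$$g_N(\vartheta):=\sup_{u\in\mathbb R}\ \frac1N\sum_{\ell=0}^{N-1}\operatorname{frac}(u-\ell\vartheta)\in[0,1].$$
An irrational rotation equidistributes uniformly in its starting point. Hence $g_N(\vartheta)\to\frac12$ for irrational $\vartheta$. By dominated convergence, we can fix $N$ with $\int_0^1g_N<\frac12+\eta$.

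The numbers $np_i$ are independent and uniform modulo $1$. So w.h.p.
$$\frac1n\sum_ig_N(np_i)\le\tfrac12+2\eta=q-\eta .$$
On this event, and for every start, the average of $\bar u(j_0+n\ell)$ over $0\le\ell<N$ is at most $q-\eta$. One of these $N$ indices therefore satisfies (9) when $n$ is large. Lemma 2.2 gives $K\le j_0+nN+\|z^0\|_\infty/\beta+1$. ∎

### 3.2 The plateau of the rescaled solution time

The flow-limit picture suggests that $\beta K$ should settle as $\beta\downarrow0$. In our family its leading term is independent of $\beta$ on the whole range $q>\frac12$.

**Theorem 3.2** (Plateau). Under Assumption 2.3, if $q>\frac12$, then
$$\frac{\beta K}{\sigma\sqrt{2\log n}}\to1\qquad\text{in probability.}$$

*Proof.* The lower bound follows from Lemma 2.1(v) and (10).

For the upper bound, put $L:=(\log\sigma\cdot\log n)^{1/4}$ and $j:=\lceil L\sigma/\beta\rceil$. Then $L^2/\log\sigma\to\infty$ and $L=o(\sqrt{\log n})$. With $Z$ a standard normal variable and $n$ large,
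$$\mathbb E\,R(j)\le\sigma\,\mathbb E(Z+1-\alpha L)_+\le\sigma e^{-(\alpha L-1)^2/2}\to0 .$$
By Lemma 2.4, $\bar u(j)\to\frac12<q$ in probability. Hence (9) holds w.h.p., and Lemma 2.2 gives
$$\beta K\le L\sigma+\|z^0\|_\infty+2 .$$
Now apply (10). ∎

### 3.3 Exponential solution times

When $q<\frac12$, the stopping criterion asks for a large deviation of the mean phase. For a matching lower bound, we must also show that the orbit does not reach a solution during its initial approach.

**Theorem 3.3** (Exact exponential rate). Under Assumption 2.3, if $q\le\frac12$, then
$$\frac1n\log K\to I(q)\in[0,\infty]\qquad\text{in probability.}$$
If $q<0$, then $K=\infty$ w.h.p.

*Proof.* By (10), we may work on the event $\|z^0\|_\infty\le2\sigma\sqrt{\log n}=n^{o(1)}$. By Lemma 2.1(iv), the last term of (2) is then $o(n)$, uniformly along the orbit.

*Step 1 (a run of decoy steps).* Fix $\delta>0$, and choose $L>0$ with $\mathbb P(Z<-L/2)<\delta$, where $Z$ is standard normal. Put
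$$k_1:=\lceil L\sigma/\beta\rceil,\qquad k_2:=k_1+\lceil2/\beta\rceil .$$
Since $\alpha<\frac12$, the constant
$$D:=\mathbb E(Z-\alpha L)_+-\mathbb E\bigl(-Z-(1-\alpha)L\bigr)_+$$
is positive.

Uniformly in $i$ and in $k_1\le k\le k_2$, we have $p_i\to\alpha$ and $k\beta/\sigma\to L$. Multiply Lemma 2.1(iii) by $p_i$, sum over $i$, and apply the law of large numbers to the variables $x_i^0/\sigma$. This shows that w.h.p.
$$\langle p,x^k\rangle\ge\tfrac12\alpha D\,n\sigma\qquad\text{for }k_1\le k\le k_2 .$$
The other terms of (2) are $O(n)$, and $\sigma\to\infty$. So w.h.p. all steps from time $k_1$ to time $k_2$ are decoy steps.

*Step 2 (most coordinates pass $c_i$ before time $K$).* Call $i$ *regular* if $x_i^0\ge-L\sigma/2$. W.h.p. at most $\delta n$ indices are not regular.

For regular $i$, Lemma 2.1(iii) and $p_i<\frac12$ give $x_i^{k_1}\ge-\frac12$. Each decoy step raises a coordinate lying below $c_i$ by at least $\beta/2$, and $c_i<\frac12$. By Step 1,
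$$x_i^{k_2}\ge c_i\qquad\text{for all regular }i.$$
Moreover $K>k_2$ w.h.p., by Lemma 2.1(v) and (10).

*Step 3 (lower bound).* Suppose that the preceding events hold and that $K<\infty$. Put $j:=j(K)\le K$. For regular $i$, Lemma 2.1(i) gives $x_i^K\ge\xi_i(j)$. For the remaining $i$, (5) gives $x_i^K\ge-\frac12\ge\xi_i(j)-2$. Using (5), (8) and $p_i<\frac12$, we obtain
$$0\ge\frac{H(z^K)}{2n}\ge\alpha\beta\bigl(\bar u(j)-q\bigr)-\delta-o(1).$$
With $\eta:=2\delta/(\alpha\beta)$, it follows that w.h.p.
$$K\ge J:=\inf\{j\ge0:\ \bar u(j)\le q+\eta\}.\tag{13}$$

If $q<0$, choose $\delta$ with $q+\eta<0$. Then $J=\infty$.

If $0\le q<\frac12$, choose $\delta$ with $q+\eta<\frac12$. For $0<\gamma<I(q+\eta)$, Lemma 2.4, (11) and a union bound give
$$\mathbb P(J\le e^{\gamma n})\le(e^{\gamma n}+1)\,e^{-nI(q+\eta)}+o(1)\to0 .$$
Letting $\delta\downarrow0$ proves the lower bound.

If $q=\frac12$, then $I(q)=0$, and it suffices that $K\ge1$ w.h.p.

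*Step 4 (upper bound).* We may assume $q>0$. Fix a new $\eta\in(0,q)$, and put
$$\pi_n:=\mathbb P(\bar U_n\le q-\eta),\qquad N:=\lceil n/\pi_n\rceil .$$
Under $\mathbb P_*$, the $N$ events $\{\bar u(n\ell)\le q-\eta\}$ with $n\le\ell<n+N$ are pairwise independent, each of probability $\pi_n$. By Chebyshev's inequality, the probability that none occurs is at most $1/(N\pi_n)\le1/n$. By Lemma 2.4, one of them occurs w.h.p. under the original law as well.

For large $n$, the corresponding index $j=n\ell$ is at least $n^2\ge j_0$ and satisfies (9). By Lemma 2.2 and (11),
$$K\le n(n+N)+n^{o(1)}=\exp\bigl(nI(q-\eta)+o(n)\bigr).$$
Letting $\eta\downarrow0$ completes the proof. ∎

**Corollary 3.4** (A sharp threshold at any prescribed value). Given $\beta_c\in(0,1)$, let
$$\alpha:=\frac{1-\beta_c}{3-2\beta_c}\in\bigl(0,\tfrac13\bigr).\tag{14}$$
Under Assumption 2.3, w.h.p.,
$$
K=\begin{cases}(1+o(1))\,\beta^{-1}\sigma\sqrt{2\log n},&0<\beta<\beta_c,\\[2pt] \exp\bigl(n\Gamma(\beta)+o(n)\bigr),&\beta_c<\beta\le1,\end{cases}
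$$
where
$$\Gamma(\beta):=I\Bigl(\frac12-\frac{\beta-\beta_c}{2\beta(3-2\beta_c)}\Bigr)\ \ge\ \frac{3(\beta-\beta_c)^2}{2\beta^2(3-2\beta_c)^2}.$$
The function $\Gamma$ is finite and strictly increasing on $[\beta_c,1]$.

*Proof.* Substituting (14) in (7) gives
$$q=\frac12-\frac{\beta-\beta_c}{2\beta(3-2\beta_c)}.$$
This is strictly decreasing in $\beta$, and it exceeds $\alpha$ by (7). Apply Theorems 3.2 and 3.3 and the bound (12). ∎

For example, take $m=0$, $\alpha=\frac14$ and $\sigma^2=\log n$, so that $\beta_c=\frac12$. W.h.p., each fixed $\beta<\frac12$ needs $(\sqrt2+o(1))\beta^{-1}\log n$ iterations, while Douglas–Rachford needs at least $e^{3n/32-o(n)}$.

**Remark 3.5** (Two points are needed). Suppose that $A=\{0\}$ and $B=\{0,1\}^n$. Then $z^+=z+\beta b$ with $b=P_B(-z)$, and $\|z+b\|\le\|z\|$ because $0\in B$. Hence
$$\|z^+\|^2\le\|z\|^2-\beta(1-\beta)\|b\|^2 .$$
Thus $K\le\|z^0\|^2/(\beta(1-\beta))$ for every $\beta<1$. The exponential phase below $\beta=1$ is created by one additional point of $A$.

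**Remark 3.6** (Rational data). Let $q>0$ and $C>2I(q)+2$. Theorems 3.2 and 3.3 remain true if $p$ is rounded to a point of $[\alpha,\alpha+1/n]^n$ with error at most $e^{-Cn}$ per coordinate. So $O(n)$ bits per coordinate suffice.

Indeed, Section 2.3 applies to the rounded point, and the proofs need only the phases with $j\le M:=e^{(I(q)+1)n}$. Rounding moves these phases by $O(Me^{-Cn})$ modulo $1$. The probability that one of them crosses an integer is $O(nM^2e^{-Cn})+o(1)=o(1)$. Hence w.h.p. all the relevant means $\bar u(j)$ change by $o(1)$.

### 3.4 Iteration-optimal relaxation

Remark 3.6 of [10] relates the existence of an optimal relaxation parameter to the factor $1/\beta$ in the iteration count. The cost of missing the optimum can in fact be exponential on both sides.

**Corollary 3.7** (An exponentially sharp optimum). Let $\beta_*\in(0,1)$. There are random instances in which $B$ is the vertex set of a cube of dimension $\Theta(n)$, $|A|=4$ and $|A\cap B|=1$, with the following property. From an independent centered Gaussian start with $\sigma=\log n$, and for each fixed $\beta\in(0,1]$, the quantity $n^{-1}\log K$ converges in probability to a limit in $[1,\infty]$. This limit equals $1$ if and only if $\beta=\beta_*$.

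*Proof.* At $\alpha=\frac13$ we have $q\equiv\frac13$. We can therefore choose $0<\alpha_1<\frac13<\alpha_2<\frac12$ so that the corresponding functions satisfy $0<q_h(\beta_*)<\frac12$ for $h=1,2$. By (7), $q_1$ is strictly decreasing and $q_2$ is strictly increasing.

Take the Cartesian product of two instances (1) with $m=0$, parameters $\alpha_h$, and dimensions $\lceil n/I(q_h(\beta_*))\rceil$. RRR acts on the factors separately, so $K$ is the larger of their two iteration counts. Theorems 3.2 and 3.3 give
$$\frac1n\log K\to\max_{h=1,2}\frac{I(q_h(\beta))}{I(q_h(\beta_*))}.$$
Both ratios equal $1$ at $\beta_*$. The first exceeds $1$ for $\beta>\beta_*$, and the second exceeds $1$ for $\beta<\beta_*$. ∎

## 4 The cell digraph and the β-catastrophe

### 4.1 Emergence of a giant component

We recall Definitions 4.9 and 4.10 of [10]. Let $V_n$ be the set of cells
$$W(a,b):=\{z:\ P_Az=a,\ P_B(2a-z)=b\}$$
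of positive volume. Let $S_n\subset V_n$ consist of the cells with $a=b$. The digraph $G_{\beta,n}$ has an edge $W\to W'$ if one RRR step maps a subset of $W$ of positive volume into $W'$.

The order parameter $\Phi_n(\beta)$ is the size of a largest strongly connected component (SCC) of $G_{\beta,n}$ restricted to $V_n\setminus S_n$, divided by $|V_n|$. A *phase transition* at a given value means that $\Phi_n\to0$ below it and $\liminf\Phi_n>0$ above it.

**Theorem 4.1** (The graph threshold). Let $\alpha<\frac13$, and put $\beta_g:=2\tau/(1+\tau)$. The following hold for every choice of $p\in[\alpha,\alpha+1/n]^n$.

(i) If $\beta\le\beta_g$, then $\Phi_n(\beta)\le2^{-m}$.

(ii) If $\beta_g<\beta\le1$, or if $m=0$, then $\Phi_n(\beta)\to\frac12$. For large $n$, the largest SCC is unique and contains every cell on which the step is a decoy step.

*Proof.* *Step 1 (the cells).* A cell is specified by three data:

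- its type, decoy or direct;
- the word $b\in\{0,1\}^n$ of indicators in (3);
- a word $w$ recording, for each $l$, which of the intervals
$$(-\infty,-2r),\quad(-2r,0),\quad(0,2r),\quad(2r,\infty)$$
contains $y_l$, where $r$ is as in (4).

Call the two bounded intervals *inner* and the other two *outer*.

A decoy label with some $b_i=0$ has positive volume, because taking $x_i$ large makes $H>0$. Similarly, a direct label with some $b_i=1$ has positive volume. If $x_i<s_i$ for all $i$, then
$$\frac{H}{2n}\le\frac{\alpha(3\alpha-1)}2+o(1)<0 .$$
So for large $n$ no decoy cell has $b=(1,\dots,1)$. There are thus exactly $(2^n-1)4^m$ decoy cells, and $|V_n|=(2+o(1))2^n4^m$.

*Step 2 (below the threshold).* If $\beta\le\beta_g$, then $\beta(1+r)\le2r$ for both $r=\tau$ and $r=1$. By (4), no step changes the sign of any $y_l$. Each SCC therefore lies in one of the $2^m$ classes of cells with a given sign pattern. The reflections $y_l\mapsto-y_l$ preserve $A$ and $B$, so these classes have equal size. This proves (i).

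*Step 3 (the decoy cells are strongly connected).* Let $\beta>\beta_g$, and consider (4) with $r=\tau$. Each inner interval sends an open set into the adjacent outer interval. The image of $(2\tau,\infty)$ is $(2\tau-\beta(1+\tau),\infty)$. Its left endpoint is negative, so it meets $(2\tau,\infty)$ and both inner intervals. The mirror statement holds for $(-\infty,-2\tau)$.

The resulting digraph on four intervals is strongly connected and has a loop. Hence, for some fixed $\ell\ge2$, any two intervals are joined by a walk of length exactly $\ell$.

For the decoy rule in (3), each of the four transitions $b_i\to b_i'$ occurs on an open interval of values of $x_i$. Suppose that $b$ and $b'$ have a common zero at position $i_0$, and that every $w_l\to w_l'$ is an edge of the four-interval digraph. Choose all coordinates except $x_{i_0}$ in bounded open intervals that realize the required transitions. Then choose $x_{i_0}$ so large that $H>0$ and $x_{i_0}>s_{i_0}$ both before and after the step. This gives an edge $(b,w)\to(b',w')$ between decoy cells.

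Any two decoy cells are now joined by a walk of length $\ell$ whose $b$-labels are $b,0,\dots,0,b'$. If $m=0$, this argument needs no condition on $\beta$.

*Step 4 (few direct cells lie on cycles).* Along an edge between direct cells, no $b_i$ changes from $0$ to $1$. No $y_l$ changes sign or leaves an inner interval. So the direct cells support no cycles other than loops. Every SCC with more than one vertex therefore contains a decoy cell, and by Step 3 there is only one such SCC.

Consider an edge from a decoy cell with word $b$ to a direct cell with word $b'$. Since $[-\frac12,\infty)$ is forward invariant and $s_i>-\frac12$, we have $b'\le b$ coordinatewise. The step decreases $H$, so (2)–(4) give
$$2\beta\langle p,b-p\rangle-4\beta m<0 .$$
Hence $b$ has at most $(\alpha+o(1))n\le n/3$ ones. The same bound then holds for every direct cell reachable from a decoy cell. There are only $o(2^n)4^m$ such cells.

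The SCC of Step 3 thus has $(1+o(1))2^n4^m$ vertices. It contains no solution cell, since solution cells are absorbing. This proves (ii). ∎

### 4.2 Coincidence and separation of the two thresholds

Given $\beta_c,\beta_g\in(0,1)$, let $\mathcal F(\beta_c,\beta_g)$ denote the family (1) with $\alpha$ as in (14),
$$\tau=\frac{\beta_g}{2-\beta_g},\qquad m=\lceil\log_2n\rceil .$$
Here $|A|\le4n$.

**Corollary 4.2** (The conjectured catastrophe occurs). Let $\beta_c\in(0,1)$, and consider $\mathcal F(\beta_c,\beta_c)$ under Assumption 2.3.

(i) The order parameter has a phase transition at $\beta_c$. We have $\Phi_n(\beta)\le1/n$ for $\beta\le\beta_c$, and $\Phi_n(\beta)\to\frac12$ for $\beta\in(\beta_c,1]$.

(ii) For $\beta<\beta_c$, w.h.p. the orbit reaches $S_n$ in $n^{o(1)}$ steps.

(iii) For $\beta\in(\beta_c,1]$, w.h.p. the orbit reaches $S_n$ after $\exp(n\Gamma(\beta)+o(n))$ steps, and all but $n^{o(1)}$ of these steps are taken from cells of the giant SCC. The exponent $\Gamma(\beta)$ is positive and strictly increasing.

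*Proof.* Part (i) is Theorem 4.1, and the solution times are given by Corollary 3.4. By Lemma 2.1(v) and (10), only $n^{o(1)}$ of the steps before time $K$ are direct. By Theorem 4.1(ii), all other steps are taken from the giant SCC. ∎

The words "hard" and "typical" are not defined in [10, Conjecture 4.15]. Corollary 4.2 establishes the three predicted phenomena when "hard" means exponentially slow for Douglas–Rachford and "typical" refers to Assumption 2.3. The conjecture also presents the giant component as the cause of the slowdown. We do not establish that. In our family the two thresholds agree because of the choice of $\tau$, and they can be separated in either direction.

**Corollary 4.3** (The order parameter does not determine the running time). Consider $\mathcal F(\beta_c,\beta_g)$ under Assumption 2.3.

(i) If $\beta_g<\beta<\beta_c$, then $\Phi_n(\beta)\to\frac12$, and yet $K=n^{o(1)}$ w.h.p.

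(ii) If $\beta_c<\beta\le\beta_g$, then $\Phi_n(\beta)\to0$, and yet $K=\exp(n\Gamma(\beta)+o(n))$ w.h.p., with $\Gamma(\beta)>0$.

*Proof.* Combine Theorem 4.1 with Corollary 3.4, whose conclusion does not depend on $\tau$. ∎

**Remark 4.4** (Volume in place of cell counts). Let $m=0$ and $q>0$. The box $Q=\prod_i[c_i,c_i+\beta)$ is forward invariant, and the solution cell meets it in $\{H\le0\}$. By (8) and (11), this part of $Q$ has relative volume $e^{-nI(q)+o(n)}$. On the exponential scale, the solution time is the reciprocal of this volume. The digraph records only which transitions are possible, and so it discards this quantity.

## 5 Conclusion and outlook

A cube and two points already display a plateau of the rescaled solution time, an iteration count proportional to $1/\beta$ along that plateau, and an exponential deterioration toward the Douglas–Rachford value. From wide Gaussian starts, the plateau ends at a sharp threshold that can be placed anywhere in $(0,1)$ (Corollary 3.4). Thus there is no fixed $\beta\in(0,1]$ at which RRR is guaranteed to run within a subexponential factor of its iteration count at smaller steps. The graph transition proposed in [10] can accompany this threshold, but it can also occur anywhere else in $(0,1)$ (Corollaries 4.2 and 4.3).

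**Outlook.** It remains open whether a sharp threshold below $\beta=1$ occurs in bit retrieval or in the factorization problems tested in [10]. In those problems both projections keep changing, and the reduction to a rotation is not available. It would also be useful to find a natural family in which the graph threshold and the time threshold agree without tuning, or an order parameter weighted by an invariant measure that extends Remark 4.4.
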